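# Near-Maximal Safe Sets for Feedback-Interconnected Systems via Singular Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Barrier Function (CBF) designed on a reduced-order model is known to lift to a two-timescale interconnection whose fast subsystem has an exponentially stable equilibrium. We remove this requirement and determine how large the lifted set can be. We assume locally Lipschitz closed-loop dynamics, a compact reduced-order safe set, a Lyapunov-type bound confining the fast state to a compact region, and an integral condition on the boundary of the safe set. From the boundary layer system we construct a composite barrier function whose zero-superlevel set is forward invariant for small values of the timescale parameter $\epsilon$. Within the region, this set lies at Hausdorff distance $O(\epsilon^2)$ from the largest set that the given controller keeps safe. For dynamics of class $C^N$, the distance improves to $O(\epsilon^{N+1})$. When the boundary is regular, the integral condition is necessary and sufficient for a lifting that tolerates small disturbances. For globally Lipschitz systems with an exponentially stable boundary layer, we also give a two-sided safety test valid for every initial fast state.

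## I. Introduction

Safety filters based on CBFs [4] are usually designed on models that omit actuators, inner loops and optimization algorithms. One must then find the initial states from which the complete system inherits the guarantee.

A common approach combines the reduced-order CBF with a Lyapunov function for the tracking error, see the survey [5] and the recent work [6]. Variants use rollouts of the full model [7], or replace monotone decay of the error with recurrence [8].

Closest to this paper, Di Gregorio, Carnevale and Notarstefano [1] consider a fast subsystem with a globally exponentially stable equilibrium and a differentiable controller with a positive safety margin. They prove that the CBF minus the boundary layer Lyapunov function defines a forward invariant set for small $\epsilon$. In [2], they reshape the Lyapunov term and obtain nested sets that exhaust the interior of the constraint set as $\epsilon\to0$. Krishnamurthy and Khorrami [3], also under exponential stability, treat uncertain parameters and give sufficient initial margins for safety. All these conditions are sufficient only. They leave open which fast dynamics allow a lifting, and how far the certified sets are from the largest safe set.

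Our analysis draws on several established ideas. Invariant measures of the fast flow describe the limit of the slow motion [9] and have been used for stability analysis [10]. Bounds on time averages are dual to inequalities for auxiliary functions [11], which are storage functions in the sense of Willems [12]. Minimizing a constraint along a finite prediction underlies maximal admissible sets [13] and backup CBFs [14], and the constraint is tightened by the prediction error in [15]. Correctors in powers of $\epsilon$ are standard in averaging theory [16].

The main contribution of this paper is a lifting theorem with weaker hypotheses than those of [1], [2] and a near-optimal conclusion (Theorem 1). The fast state must be confined to a compact region, but it may oscillate or have many equilibria, and the controller need only be Lipschitz. Under an integral boundary condition, the certified set is exactly invariant and misses the largest safe set in the region by $O(\epsilon^2)$, or by $O(\epsilon^{N+1})$ for $C^N$ dynamics. By comparison, on the planar example of [1], every certificate built from the CBF and the fast tracking error misses it by at least a constant times $\epsilon$. For a regular boundary, Theorem 2 shows that the integral condition is necessary and sufficient for robust lifting. Theorem 3 covers unbounded initial fast states under the hypotheses of [1]. The online controller is never modified.

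Sections II and III give the preliminaries and the problem, and Section IV describes systems that meet our assumptions. Section V states the results, and Section VI works out two examples. All theorems are proved in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$ and the Hausdorff distance is $\operatorname{dist}_H$. Partial Jacobians are written $\partial_x,\partial_z$, and partial gradients $\nabla_x,\nabla_z$.

## II. Preliminaries on Safe Control

We use two notions of invariance, one for sets and one for measures.

**Definition 1.** A set is *forward invariant* for a system if every solution starting in it exists and remains in it for all $t\ge0$. A Borel probability measure $\mu$ is *invariant* for a semiflow $\phi_\tau$ on a compact metric space if $\int\psi\circ\phi_\tau\,d\mu=\int\psi\,d\mu$ for all continuous $\psi$ and all $\tau\ge0$.

Invariant measures arise from time averages, as the Krylov–Bogolyubov theorem shows.

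**Lemma 1** [17]. *For a continuous semiflow on a compact metric space and any point $z$, there are times $\tau_j\to\infty$ and an invariant measure $\mu$ such that $\tau_j^{-1}\int_0^{\tau_j}\psi(\phi_s(z))\,ds\to\int\psi\,d\mu$ for all continuous $\psi$.*

## III. Singular Perturbations for Near-Maximal Safety: Problem Statement

Consider the interconnection $\dot x=f(x,z,u)$, $\epsilon\dot z=g(z,x,u)$, with slow state $x\in\mathbb R^n$, fast state $z\in\mathbb R^p$ and a given controller $u=\pi(x)$. With $y=(x,z)$, the closed loop is

$$\dot x=F(y):=f(x,z,\pi(x)),\qquad \epsilon\dot z=G(y):=g(z,x,\pi(x)).\tag{1}$$

**Assumption 1.** The maps $F$ and $G$ are locally Lipschitz on $\mathbb R^{n+p}$. The function $h:\mathbb R^n\to\mathbb R$ is $C^1$, and $\mathcal C:=\{x\mid h(x)\ge0\}$ is compact.

A Lipschitz controller defined only on $\mathcal C$ can be replaced by any Lipschitz extension. We call a solution *safe* if it exists and satisfies $x(t)\in\mathcal C$ for all $t\ge0$.

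### A. Boundary Layer System

In the fast time $\tau=t/\epsilon$, system (1) reads

$$x'=\epsilon F(y),\qquad z'=G(y).\tag{2}$$

The boundary layer system is (2) with $\epsilon=0$. We denote its flow by $\Phi_\tau(y)=(x,\phi(\tau,y))$. In place of stability, we ask only for confinement.

**Assumption 2.** There are a locally Lipschitz function $U:\mathcal C\times\mathbb R^p\to\mathbb R$, differentiable in $z$, and numbers $b>0$ and $r_0<r<r_1$ such that $\{U\le r_1\}$ is compact and

$$\nabla_zU(y)^\top G(y)\le-b\quad\text{whenever } r_0\le U(y)\le r_1 .$$

The operating region and its part on the constraint boundary are

$$\mathcal Z:=\{y\in\mathcal C\times\mathbb R^p\mid U(y)\le r\},\qquad \mathcal B:=\{y\in\mathcal Z\mid h(x)=0\}.$$

We exclude the trivial case $\mathcal B=\emptyset$. Our goal is to approximate, by forward invariant subsets, the *maximal safe set*

$$\mathcal M_\epsilon:=\{y\in\mathcal Z\mid\text{the solution of (1) from $y$ is safe}\}.$$

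By Lemma 2 in the Appendix, for small $\epsilon$ this is the largest forward invariant subset of $\mathcal Z$.

### B. Reduced-Order Safety Certificates

Let $a(y):=\nabla h(x)^\top F(y)$ and define

$$\xi_1(\tau,y):=\int_0^\tau F(\Phi_s(y))\,ds,\qquad J(\tau,y):=\nabla h(x)^\top\xi_1(\tau,y)=\int_0^\tau a(\Phi_s(y))\,ds .$$

The mean velocity $\xi_1/\tau$ takes the place of the reduced-order vector field. We require it to point inward over some horizon, which may depend on the initial state.

**Assumption 3.** For every $y\in\mathcal B$ there is $\tau>0$ such that $J(\tau,y)>0$.

By Lemma 3 in the Appendix, there is then a single $T>0$ with

$$J(T,y)>0\quad\text{for all }y\in\mathcal B.\tag{3}$$

We fix such a $T$ and set

$$D(y):=\max_{\tau\in[0,T]}\big(-J(\tau,y)\big)\ge0 .$$

For $y\in\mathcal B$, condition (3) at the point $\Phi_\tau(y)\in\mathcal B$ gives $J(\tau+T,y)>J(\tau,y)$. On $\mathcal B$ the maximum may therefore be taken over all $\tau\ge0$. There, $D$ is the available storage [12] of the boundary layer system with supply rate $a$.

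## IV. Motivating Example Scenarios

The first scenario is the setting of [1]. The other two allow fast dynamics that are excluded in [1]–[3].

### A. Exponentially Stable Fast Dynamics

**Assumption 4.** There are a Lipschitz map $z_\pi:\mathcal C\to\mathbb R^p$, a differentiable function $U_0$, and $b_1,\dots,b_4,\eta>0$ such that, for all $x\in\mathcal C$ and $\tilde z\in\mathbb R^p$,

$$b_1\|\tilde z\|^2\le U_0(\tilde z)\le b_2\|\tilde z\|^2,\quad \nabla U_0(\tilde z)^\top G(x,z_\pi(x)+\tilde z)\le-b_3\|\tilde z\|^2,\quad\|\nabla U_0(\tilde z)\|\le b_4\|\tilde z\|,$$

and $a(x,z_\pi(x))\ge\eta$ whenever $h(x)=0$.

The hypotheses of [1, Thm. 1], and also those of [2, Thm. 1], imply Assumptions 1 and 4, with $z_\pi(x)$ the fast equilibrium for the input $\pi(x)$.

In turn, Assumption 4 implies Assumption 2 for any $0<r_0<r<r_1$, with $U(y)=U_0(z-z_\pi(x))$ and $b=b_3r_0/b_2$. It also implies Assumption 3, because $J(\tau,y)/\tau\to a(x,z_\pi(x))\ge\eta$ on $\mathcal B$.

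### B. Actuator with a Limit Cycle

Let $x\in\mathbb R$, $z\in\mathbb R^2$ and $\tilde z=(z_1-\pi(x),z_2)$, and consider

$$\dot x=z_1,\qquad\epsilon\dot z=(1-\|\tilde z\|^2)\tilde z+(-\tilde z_2,\tilde z_1).$$

The only fast equilibrium is unstable. Assumption 2 nevertheless holds with $U=\|\tilde z\|^2$, $r_0=2$ and $b=4$. Along every boundary layer solution, the time average of $z_1$ tends to $\pi(x)$. Hence Assumption 3 holds if $\nabla h(x)\pi(x)>0$ whenever $h(x)=0$, even when the velocity points outward during part of every cycle.

### C. Safety Filter without Convergence

Let a plant $\dot x=f(x,u)$ be driven by an algorithm with state $z=(u,\zeta)$. The update of $u$ is arbitrary, and the multiplier follows the augmented dual dynamics (cf. [18])

$$\epsilon\dot\zeta=\max\{\eta-\alpha(h(x))-\nabla h(x)^\top f(x,u),\,-\zeta\},$$

where $\alpha(0)=0$ and $\eta>0$. Along boundary layer solutions in $\mathcal B$ we have $\zeta'\ge\eta-a$, so $J(\tau,y)\ge\eta\tau-\zeta(\tau)+\zeta(0)$. Thus Assumptions 1 and 2 already imply Assumption 3. Neither convexity of the optimization problem nor convergence of the algorithm is needed.

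## V. Singular Perturbations for Near-Maximal Safety: Main Results

Fix an integer $N\ge1$. Starting from $\xi_1$, define for $1\le k<N$

$$\xi_{k+1}(\tau,y):=\int_0^\tau(\partial_x\xi_k)(\tau-s,\Phi_s(y))\,F(\Phi_s(y))\,ds .$$

These functions are computed along the boundary layer flow and do not depend on $\epsilon$. They give the predictor $X_\epsilon(\tau,y):=x+\sum_{k=1}^N\epsilon^k\xi_k(\tau,y)$ of the slow state. For $K>0$, the composite barrier function and its zero-superlevel set are

$$V_\epsilon(y):=\min_{\tau\in[0,T]}\Big[h(X_\epsilon(\tau,y))-K\epsilon^{N+1}\tau\Big],\qquad\mathcal C_\epsilon:=\{y\in\mathcal Z\mid V_\epsilon(y)\ge0\}.\tag{4}$$

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. If $N\ge2$, assume also that $F$ and $G$ are $C^N$. Then there are $K,c,\bar\epsilon>0$ with the following properties.*

1. *For all $\epsilon\in(0,\bar\epsilon)$, the set $\mathcal C_\epsilon$ is forward invariant for (1).*
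2. *For all $\epsilon\in(0,\bar\epsilon)$,*
$$\mathcal C_\epsilon\subseteq\mathcal M_\epsilon\subseteq\{y\in\mathcal Z\mid V_\epsilon(y)\ge-2KT\epsilon^{N+1}\},\qquad\operatorname{dist}_H(\mathcal C_\epsilon,\mathcal M_\epsilon)\le c\,\epsilon^{N+1}.$$
3. *For every $\delta>0$ and all sufficiently small $\epsilon$,*
$$\{y\in\mathcal Z\mid h(x)\ge\epsilon(D(y)+\delta)\}\subseteq\mathcal M_\epsilon\subseteq\{y\in\mathcal Z\mid h(x)\ge\epsilon(D(y)-\delta)\}.$$

Appendix B contains the proof. Item 3 says that, to first order, $\epsilon D$ is exactly the initial margin needed to absorb the fast transient.

To see in what sense Assumption 3 is necessary, consider the disturbed system

$$\dot x=F(y)+w_1(t),\qquad\epsilon\dot z=G(y)+w_2(t),\qquad\|w_1(t)\|,\|w_2(t)\|\le d,\tag{5}$$

with measurable $w_1,w_2$. Define the *safety loss* $\ell_d(\epsilon)$ as the supremum of $h(x(0))$ over all solutions of (5) that start in $\mathcal Z$ and whose slow state leaves $\mathcal C$. It is zero if there is no such solution.

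**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\nabla h(x)\ne0$ for all $(x,z)\in\mathcal B$. The following are equivalent.*

- *(a) Assumption 3 holds.*
- *(b) $\int a(x,z)\,d\mu(z)>0$ whenever $h(x)=0$ and $\mu$ is an invariant measure of the boundary layer flow on $\{z\mid(x,z)\in\mathcal Z\}$.*
- *(c) There is a polynomial $W(x,z)$ with $\nabla_zW^\top G<a$ on $\mathcal B$.*
- *(d) For some $d>0$, $\ell_d(\epsilon)=O(\epsilon)$ as $\epsilon\to0$.*
- *(e) For some $d>0$, $\inf_{\epsilon>0}\ell_d(\epsilon)=0$.*

*If they hold, then for every $\delta>0$ the polynomial in (c) can be chosen so that $D<W<D+\delta$ on $\mathcal B$ and*

$$\mathcal W_\epsilon:=\{y\in\mathcal Z\mid h(x)-\epsilon W(y)\ge0\}$$

*is forward invariant for (5) for all sufficiently small $\epsilon$ and $d$.*

*If instead some integral in (b) is negative, then even without disturbances $\ell_0(\epsilon)\ge c\,\epsilon\ln(1/\epsilon)$ for some $c>0$ and all small $\epsilon$.*

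Appendix C contains the proof. For a single frozen $x$, the equivalence of (a)–(c) is a form of the known duality in [11]. What Theorem 2 adds is its equivalence with robust safety of the interconnection.

The constants above depend on $\mathcal Z$ and may deteriorate exponentially with $T$. In the setting of [1], the next result covers all initial fast states with one threshold, which is linear in the margin $\eta$ for small $\eta$. Let $\operatorname{sd}(x):=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C)-\operatorname{dist}(x,\mathcal C)$ be the signed distance.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $F$ and $G$ be $L$-Lipschitz on $\mathcal C\times\mathbb R^p$. Put $\lambda=b_3/(4b_2)$ and $\theta=\lambda/(L+\lambda)$. For $y\in\mathcal C\times\mathbb R^p$, define*

$$\rho=\|z-z_\pi(x)\|,\qquad T_\epsilon=\lambda^{-1}\ln(1+\rho/\epsilon),\qquad H_\epsilon(y)=\min_{\tau\in[0,T_\epsilon]}\operatorname{sd}\big(x+\epsilon\xi_1(\tau,y)\big).$$

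*There are $\epsilon_1,c_1,c_2>0$, independent of $y$ and $\eta$, such that for all $0<\epsilon\le\min\{\epsilon_1,c_1\eta\}$ the solution of (1) from $y$ is*

- *safe if $H_\epsilon(y)>c_2\epsilon^{1+\theta}(1+\rho)$;*
- *unsafe if $H_\epsilon(y)<-c_2\epsilon^{1+\theta}(1+\rho)$.*

Appendix D contains the proof. The undecided band shrinks to zero even for $\rho$ of order $1/\epsilon$, when the transient can move $x$ by an amount of order one.

*a) Inclusion of the earlier set.* Under Assumption 4, take $N=1$ and $r\ge\max_{\mathcal C}h$. For small $\epsilon$, the set $\mathcal C_\epsilon$ contains the set $\{h(x)\ge U_0(z-z_\pi(x))\}$ certified in [1]. Indeed, $V_\epsilon\ge h-O(\epsilon)$, so only points with $h=O(\epsilon)$ need checking. At those points $\|z-z_\pi(x)\|=O(\sqrt\epsilon)$. The bracket in (4) then has $\tau$-derivative at least $\epsilon(\eta-o(1))$, so $V_\epsilon=h\ge0$.

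*b) Nested sets.* The sets $\mathcal W_\epsilon$ grow as $\epsilon$ decreases, because $h\ge0$ on $\mathcal Z$. Suppose that Assumptions 2 and 3 hold, with the same $U$, for a sequence of levels $r\to\infty$. For each $\epsilon$, take the union of the sets $\mathcal W_\epsilon$ over those levels whose threshold exceeds $\epsilon$. These unions are forward invariant and nested, and they eventually contain every compact subset of $\{h>0\}\times\mathbb R^p$. The invariance, nesting and exhaustion properties of the sets in [2] therefore do not require a stable fast equilibrium.

## VI. Closed-Form Examples

### A. The Planar Example

As in [1], let $\dot x=z-x$, $\epsilon\dot z=u+x-z$ and $h(x)=\beta^2-x^2$. Take any Lipschitz controller with $\pi(\pm\beta)=\mp v$, where $v>0$. Put $\tilde z=z-x-\pi(x)$, $U=\tilde z^2$ and $r=16v^2$. Then $\xi_1(\tau,y)=\pi(x)\tau+\tilde z(1-e^{-\tau})$, so $V_\epsilon$ is a scalar minimization. Maximizing $-J$ over $\tau$ gives

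$$D(\pm\beta,z)=2\beta v\,\chi(\pm\tilde z/v),\qquad\chi(s)=\begin{cases}s-1-\ln s,&s>1,\\0,&s\le1.\end{cases}$$

Now let $\mathcal A_\epsilon\subseteq\mathcal M_\epsilon$ be any set described in terms of $h(x)$, $\tilde z$ and $\epsilon$ alone. This includes the sets of [1], [2] intersected with $\mathcal Z$. We claim that, for small $\epsilon$,

$$\operatorname{dist}_H(\mathcal A_\epsilon,\mathcal M_\epsilon)\ge v\epsilon/2 .$$

The point $y^\circ$ with $(x,\tilde z)=(-\beta,3v)$ belongs to $\mathcal C_\epsilon\subseteq\mathcal M_\epsilon$, because $h(-\beta+\epsilon\xi_1)\ge\beta v\epsilon\tau\ge K\epsilon^2\tau$. Suppose that $\mathcal A_\epsilon$ contains a point within $v\epsilon/2$ of $y^\circ$. It then also contains the mirror image of this point under $(x,\tilde z)\mapsto(-x,\tilde z)$. At the mirror image, $h\le\beta v\epsilon$, whereas $D=2\beta v(2-\ln3)+o(1)>1.5\,\beta v$. This contradicts item 3 of Theorem 1.

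No reshaping of the Lyapunov term can therefore reach the accuracy $O(\epsilon^2)$ of Theorem 1.

### B. Margin and Timescale Separation

Identify $\mathbb R^2$ with $\mathbb C$. Let $\dot x=z$, $\epsilon\dot z=u-z$, $\pi(x)=(i-\eta)x$ and $h(x)=(1-|x|^2)/2$, with $\eta\in(0,1]$. The hypotheses of Theorem 3 hold with margin $\eta$, and all other constants are uniform in $\eta$.

The characteristic equation $\epsilon s^2+s=i-\eta$ has roots $(-1\pm\sqrt\omega)/(2\epsilon)$, where $\omega=1-4\epsilon\eta+4\epsilon i$. We have $\operatorname{Re}\sqrt\omega>1$ exactly when $\operatorname{Re}\omega>1-(\operatorname{Im}\omega)^2/4$, that is, when $\epsilon>\eta$. In that case almost every initial state is unsafe. A restriction $\epsilon=O(\eta)$ is thus unavoidable in general.

## VII. Conclusions

For Lipschitz interconnections with a confined fast state and a regular constraint boundary, one integral condition decides whether a reduced-order certificate lifts robustly. Under this condition, the boundary layer flow yields forward invariant sets within $O(\epsilon^2)$ of the maximal safe set, and within $O(\epsilon^{N+1})$ for $C^N$ dynamics. Maximality refers to the given controller, the set $\mathcal C$ and the region $\mathcal Z$. We have not determined the undisturbed safety loss when the smallest integral in Theorem 2(b) is exactly zero.

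## Appendix

### A. Auxiliary Lemmas

In Appendices A–C we multiply $F$ and $G$ by a smooth compactly supported function that equals one near $\{U\le r_1\}$. Lemma 2 shows that, for small $\epsilon$ and $d$, solutions from $\mathcal Z$ stay in $\mathcal Z$ until $x$ leaves $\mathcal C$. The cutoff therefore changes neither their safety nor the functions $\xi_k$ on $\mathcal Z$.

All solutions are now global, $\|F\|,\|G\|\le M$, and $F,G$ are $L$-Lipschitz, for some $M,L>0$. Let $L_h$ be a Lipschitz constant of $h$ on a ball containing the unit neighborhood of $\mathcal C$. Let $L_U$ be a Lipschitz constant of $U$ on $\mathcal C\times Q$, where $Q$ is a closed ball whose interior contains the $z$-projection of $\{U\le r_1\}$. The flow property gives

$$\xi_1(s+\tau,y)=\xi_1(s,y)+\xi_1(\tau,\Phi_s(y)),\qquad J(s+\tau,y)=J(s,y)+J(\tau,\Phi_s(y)).\tag{6}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. For all small $\epsilon$ and $d\ge0$, a solution of (5) that starts in $\mathcal Z$ stays in $\mathcal Z$ as long as $x$ stays in $\mathcal C$. Moreover,*

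$$U(\Phi_\tau(y))\le\max\{r_0,\,r-b\tau\}\quad\text{for all }y\in\mathcal Z,\ \tau\ge0.\tag{7}$$

*Proof.* While $x\in\mathcal C$, the function $U(y(\tau))$ is locally Lipschitz in the fast time. Split its increments into a change of $z$ and a change of $x$. At almost every time with $r_0\le U\le r_1$, this gives

$$U'\le\nabla_zU^\top z'+L_U\|x'\|\le-b+L_U\big(d+\epsilon(M+d)\big).$$

The right side is negative for small $\epsilon$ and $d$, so $U$ cannot rise above $r$. For $\epsilon=d=0$, the same inequality gives (7). ∎

In particular, $\mathcal B$ and $\mathcal B_0:=\mathcal B\cap\{U\le r_0\}$ are compact and forward invariant under $\Phi$, and every boundary layer solution in $\mathcal B$ enters $\mathcal B_0$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that every $y\in\mathcal B_0$ admits $\tau>0$ with $J(\tau,y)>0$. Then $J(\tau,\cdot)\to\infty$ uniformly on $\mathcal B$ as $\tau\to\infty$.*

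*Proof.* By compactness, there are $\tau_1,\dots,\tau_j>0$ and $\gamma>0$ such that $\max_iJ(\tau_i,\cdot)\ge\gamma$ on $\mathcal B_0$. Let $\hat\tau=\max_i\tau_i$. Along a solution in $\mathcal B_0$, the interval $[0,\tau]$ splits into at least $\tau/\hat\tau-1$ consecutive pieces, each contributing at least $\gamma$ to $J$, and a remainder of length at most $\hat\tau$. By (6),

$$J(\tau,y)\ge\gamma(\tau/\hat\tau-1)-\hat\tau L_hM\quad\text{for }y\in\mathcal B_0 .$$

By (7), a solution in $\mathcal B$ reaches $\mathcal B_0$ within time $(r-r_0)/b$. This initial piece changes $J$ by a uniformly bounded amount. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, the functions $\xi_1,\dots,\xi_N$ are bounded and Lipschitz on $[0,T]\times\mathbb R^{n+p}$, with a common Lipschitz constant $\Lambda>0$. Every solution of (2) satisfies*

$$\|X_\epsilon(\tau-s,y(s))-X_\epsilon(\tau,y(0))\|\le\Lambda M\epsilon^{N+1}s\qquad(0\le s\le\tau\le T).\tag{8}$$

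*Proof.* The flow is Lipschitz on bounded time intervals, hence so is $\xi_1$. If $N\ge2$, the flow is $C^N$, and induction shows that $\xi_k$ is $C^{N-k+1}$. Each $\xi_k$ vanishes for $y$ outside the support of the cutoff. This proves the first claim. For the second, put $\psi(s):=X_\epsilon(\tau-s,y(s))$, which is Lipschitz in $s$.

*Case $N=1$.* Fix $s<\tau$, write $y=y(s)$, and let $\sigma\downarrow0$. Then

$$x(s+\sigma)=x+\epsilon\xi_1(\sigma,y)+O(\sigma^2),\qquad\|y(s+\sigma)-\Phi_\sigma(y)\|\le\epsilon M\sigma+O(\sigma^2).$$

By (6), $\psi(s)=x+\epsilon\xi_1(\sigma,y)+\epsilon\xi_1(\tau-s-\sigma,\Phi_\sigma(y))$. Hence $\|\psi(s+\sigma)-\psi(s)\|\le\Lambda M\epsilon^2\sigma+O(\sigma^2)$. It follows that $\|\psi'\|\le\Lambda M\epsilon^2$ almost everywhere.

*Case $N\ge2$.* Put $q_1:=F$ and $q_{k+1}:=(\partial_x\xi_k)F$ for $1\le k\le N$. The definition of $\xi_k$ gives

$$\xi_k(\tau+\sigma,y)=\int_0^\sigma q_k(\tau+\sigma-s,\Phi_s(y))\,ds+\xi_k(\tau,\Phi_\sigma(y)).$$

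Differentiating at $\sigma=0$ yields $\partial_\tau\xi_k=q_k+(\partial_z\xi_k)G$. Along (2), we therefore have $\frac d{ds}\xi_k(\tau-s,y(s))=-q_k+\epsilon q_{k+1}$. Summing over $k$,

$$\psi'=\epsilon q_1+\sum_{k=1}^N\epsilon^k(-q_k+\epsilon q_{k+1})=\epsilon^{N+1}q_{N+1},$$

and $\|q_{N+1}\|\le\Lambda M$.

In both cases, integration gives (8). ∎

### B. Proof of Theorem 1

The idea is that the penalty in (4) pays for the drift of the predictor, while (3) keeps the end of the prediction safe.

Let $K:=L_h\Lambda M$, and let $P(\tau,y)$ denote the bracket in (4), so that $P(0,y)=h(x)$. For small $\epsilon$ and $y(0)\in\mathcal Z$, both points compared in (8) lie within unit distance of $\mathcal C$. Hence, along (2),

$$0\le P(\tau-s,y(s))-P(\tau,y(0))\le2K\epsilon^{N+1}s\qquad(0\le s\le\tau\le T).\tag{9}$$

Since $\nabla h$ is uniformly continuous on compact sets,

$$P(\tau,y)=h(x)+\epsilon J(\tau,y)+o(\epsilon)\quad\text{uniformly on }[0,T]\times\mathcal Z.\tag{10}$$

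By (3), the continuous function $\max\{h,J(T,\cdot)\}$ is positive on the compact set $\mathcal Z$, so it has a positive minimum. Since also $h\ge0$ on $\mathcal Z$, (10) gives, for small $\epsilon$,

$$P(T,y)>0\quad\text{for all }y\in\mathcal Z.\tag{11}$$

*Item 1.* Let $y(0)\in\mathcal C_\epsilon$. For $s\in[0,T]$, (9) with $\tau=s$ gives $h(x(s))\ge P(s,y(0))\ge0$. By Lemma 2, $y(s)\in\mathcal Z$ on $[0,T]$.

Now take $s,\tau\in[0,T]$. If $s+\tau\le T$, then (9) gives

$$P(\tau,y(s))\ge P(s+\tau,y(0))\ge0 .$$

If $s+\tau>T$, apply (9) to the solution starting from $y(s+\tau-T)\in\mathcal Z$, with horizon $T$ and elapsed time $T-\tau$. Together with (11), this gives

$$P(\tau,y(s))\ge P(T,y(s+\tau-T))>0 .$$

Thus $y(s)\in\mathcal C_\epsilon$ for all $s\in[0,T]$. Repeating the argument on successive intervals of length $T$ proves forward invariance.

*Item 2.* Item 1 gives $\mathcal C_\epsilon\subseteq\mathcal M_\epsilon$. If $y(0)\in\mathcal M_\epsilon$, the upper bound in (9) with $s=\tau$ gives

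$$P(\tau,y(0))\ge h(x(\tau))-2KT\epsilon^{N+1}\ge-2KT\epsilon^{N+1},$$

which is the second inclusion.

For the distance, take $y\in\mathcal M_\epsilon\setminus\mathcal C_\epsilon$. By (10), $h(x)=O(\epsilon)$. By (3), $\nabla h\neq0$ on $\mathcal B$. Compactness then gives $m_h>0$, independent of $y$ and of small $\epsilon$, with $\|\nabla h(x)\|\ge m_h$. Define

$$\nu=\frac{\nabla h(x)}{\|\nabla h(x)\|},\qquad\sigma=\frac{4KT\epsilon^{N+1}}{m_h},\qquad\hat y=(\hat x,\hat z)=\big(x+\sigma\nu,\ \phi(L_U\sigma/b,y)\big).$$

Then $\|\hat y-y\|\le(1+ML_U/b)\sigma$. By Lemma 4, $X_\epsilon(\tau,\hat y)-X_\epsilon(\tau,y)=\sigma\nu+O(\epsilon\sigma)$, and both predicted points are within $O(\epsilon)$ of $x$. The mean value theorem gives, uniformly in $\tau$ and $y$,

$$P(\tau,\hat y)-P(\tau,y)=\sigma\big(\|\nabla h(x)\|+o(1)\big)\ge m_h\sigma/2=2KT\epsilon^{N+1}.$$

Hence $V_\epsilon(\hat y)\ge0$, and in particular $\hat x\in\mathcal C$. By (7), for small $\epsilon$,

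$$U(\hat y)\le U(x,\hat z)+L_U\sigma\le\max\{r_0,\,r-L_U\sigma\}+L_U\sigma\le r .$$

So $\hat y\in\mathcal C_\epsilon$. This proves the bound with $c=4KT(1+ML_U/b)/m_h$.

*Item 3.* By (10), $V_\epsilon=h-\epsilon D+o(\epsilon)$ uniformly on $\mathcal Z$. The claim follows from the two inclusions in item 2. ∎

### C. Proof of Theorem 2

*(a) ⇒ (b).* By invariance, Fubini's theorem and (3), $\int a\,d\mu=T^{-1}\int J(T,(x,z))\,d\mu(z)>0$.

*(b) ⇒ (a).* If some $y\in\mathcal B$ has $J(\tau,y)\le0$ for all $\tau$, then Lemma 1 produces an invariant measure with $\int a\,d\mu\le0$.

*(a) ⇒ (c).* Given $\delta>0$, choose $\kappa>0$ such that $\kappa T<\delta/2$ and $J(T,\cdot)>\kappa T$ on $\mathcal B$. Define on $\mathbb R^{n+p}$

$$W_0(y):=\max_{\tau\in[0,T]}\big(\kappa\tau-J(\tau,y)\big).$$

This function is continuous, is Lipschitz in $z$ locally uniformly in $x$, and satisfies $D\le W_0\le D+\kappa T$.

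Since $\mathcal B$ is compact and forward invariant, it has a bounded open neighborhood $\mathcal O$ such that $J(T,\Phi_s(y))>\kappa T$ for all $y\in\mathcal O$ and $s\in[0,T]$. For such $y$ and $s$, (6) gives

$$\kappa(s+T)-J(s+T,y)<\kappa s-J(s,y)\le W_0(y).$$

Thus $\kappa\tau-J(\tau,y)\le W_0(y)$ for all $\tau\in[0,2T]$. Using (6) again,

$$W_0(\Phi_s(y))=\max_{\tau\in[0,T]}\big(\kappa(s+\tau)-J(s+\tau,y)\big)+J(s,y)-\kappa s\le W_0(y)+J(s,y)-\kappa s .$$

Subtract $W_0(y)$, divide by $s$ and let $s\downarrow0$. By the theorems of Rademacher and Fubini, $\nabla_zW_0^\top G\le a-\kappa$ almost everywhere in $\mathcal O$.

Let $W_1$ be a mollification of $W_0$. On $\mathcal O$, the gradient $\nabla_zW_0$ is bounded and $G,a$ are uniformly continuous. For a small mollification radius, we therefore have $\nabla_zW_1^\top G\le a-\kappa/2$ and $|W_1-W_0|<\delta/8$ on $\mathcal B$. Polynomials are dense in $C^1$ on compact boxes. A sufficiently close polynomial approximation $W$ of $W_1+\delta/4$ thus satisfies (c) and $D<W<D+\delta$ on $\mathcal B$.

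*(c) ⇒ (d), and invariance of $\mathcal W_\epsilon$.* After adding a constant, we may assume $W>0$ on $\mathcal B$. The polynomial just constructed already has this property. By compactness, there is $\gamma>0$ such that $a-\nabla_zW^\top G\ge\gamma$ on $\mathcal Z\cap\{h\le\gamma\}$. On this set, for small $\epsilon$ and $d$, solutions of (5) satisfy almost everywhere

$$\frac d{dt}(h-\epsilon W)=a-\nabla_zW^\top G+\nabla h^\top w_1-\nabla_zW^\top w_2-\epsilon\nabla_xW^\top(F+w_1)\ge\frac\gamma2 .\tag{12}$$

Take also $\epsilon\max_{\mathcal Z}W<\gamma$. Suppose that a solution stays in the closed set $\mathcal W_\epsilon$ on a maximal interval $[0,t_1]$ with $t_1<\infty$. Since $W>0$ on $\mathcal B$, we have $h(x(t_1))>0$. By Lemma 2, the solution remains in $\mathcal Z$ slightly beyond $t_1$.

If $h>\epsilon W$ at $t_1$, this inequality persists by continuity. If $h=\epsilon W$ at $t_1$, then $h<\gamma$ near $t_1$ and (12) applies. Both cases contradict maximality. Hence $\mathcal W_\epsilon$ is forward invariant and $\ell_d(\epsilon)\le\epsilon\max_{\mathcal Z}W$.

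*(d) ⇒ (e).* This is immediate.

*(e) ⇒ (a).* Suppose that (a) fails. By Lemma 3, there is $y^*=(x^*,z^*)\in\mathcal B_0$ with $J(\tau,y^*)\le0$ for all $\tau\ge0$. Let $m_h=\|\nabla h(x^*)\|$ and $\nu=\nabla h(x^*)/m_h$. Fix any $d>0$. For $t_1>0$ and any $\epsilon>0$, define on $[0,t_1]$

$$z(t)=\phi(t/\epsilon,y^*),\qquad x(t)=x^*+\epsilon\xi_1(t/\epsilon,y^*)+\frac d2\Big(\frac{t_1}2-t\Big)\nu .$$

Then $\|x(t)-x^*\|\le(M+d)t_1$, so for small $t_1$ the curve stays where the cutoff equals one. It solves (5) with

$$w_1=F(x^*,z)-F(x,z)-\tfrac d2\nu,\qquad w_2=G(x^*,z)-G(x,z).$$

These disturbances are admissible once $L(M+d)t_1\le d/2$. As $t_1\to0$, uniformly in $\epsilon$,

$$h(x(0))=m_hdt_1/4+o(t_1),\qquad h(x(t_1))=\epsilon J(t_1/\epsilon,y^*)-m_hdt_1/4+o(t_1).$$

Fix $t_1$ small, independently of $\epsilon$. Then $h(x(0))\ge m_hdt_1/8$ and $h(x(t_1))<0$. Also $y(0)\in\mathcal Z$, because $U(y^*)\le r_0<r$. Hence $\ell_d(\epsilon)\ge m_hdt_1/8$ for all $\epsilon>0$, and (e) fails.

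*Lower bound without disturbances.* Suppose that $h(x^*)=0$ and $\int a(x^*,z)\,d\mu=-\kappa<0$ for an invariant measure $\mu$. Define $m_h$ and $\nu$ as above. By (7) and invariance, $\mu$ is carried by $\{z\mid U(x^*,z)\le r_0\}$.

Put $\tau=\ln(1/\epsilon)/(2L)$. Since $\int J(\tau,(x^*,z))\,d\mu=-\kappa\tau$, some $y^*=(x^*,z^*)\in\mathcal B_0$ has $J(\tau,y^*)\le-\kappa\tau$. Start (2) from

$$x(0)=x^*+\frac{\epsilon\tau\kappa}{2m_h}\nu,\qquad z(0)=z^* .$$

Then $h(x(0))=\epsilon\tau(\kappa/2+o(1))$, and $y(0)\in\mathcal Z$ for small $\epsilon$. On $[0,\tau]$ we have $\|x(s)-x^*\|=O(\epsilon\tau)$. Grönwall's inequality gives $\|z(s)-\phi(s,y^*)\|=O(\epsilon\tau e^{L\tau})=o(1)$.

Therefore $x(\tau)=x(0)+\epsilon\xi_1(\tau,y^*)+o(\epsilon\tau)$, and $h(x(\tau))\le\epsilon\tau(-\kappa/2+o(1))<0$. This shows that $\ell_0(\epsilon)\ge\kappa\epsilon\tau/4$ for small $\epsilon$. ∎

### D. Proof of Theorem 3

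We first show that a violation can only begin before the fast time $T_\epsilon$. We then bound the prediction error up to that time. No cutoff is used here.

Let $L_z$ be a Lipschitz constant of $z_\pi$, and let $M_0=\max_{\mathcal C}\|F(x,z_\pi(x))\|$. The constants $c$, $c_0$ and $\epsilon_1\le1/2$ below depend only on $L$, $L_z$, $L_h$, $M_0$, $b_1,\dots,b_4$ and $\operatorname{diam}\mathcal C$. The value of $c$ may change from line to line. Consider the solution of (2) from $y=y(0)$, and put

$$\tau^*=\sup\{\tau\mid x([0,\tau])\subseteq\mathcal C\},\qquad\tilde z(\tau)=z(\tau)-z_\pi(x(\tau)).$$

*Step 1: violations begin early.* For $\epsilon\le\epsilon_1$ and almost every $\tau<\tau^*$, Assumption 4 and Young's inequality give

$$\frac d{d\tau}U_0(\tilde z)\le-b_3\|\tilde z\|^2+\epsilon b_4L_z\|\tilde z\|\big(M_0+L\|\tilde z\|\big)\le-\frac{b_3}2\|\tilde z\|^2+c\epsilon^2\le-2\lambda U_0(\tilde z)+c\epsilon^2 .$$

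Integrating this inequality, and its version with $\epsilon=0$, yields

$$\|\tilde z(\tau)\|\le c_0(\rho e^{-\lambda\tau}+\epsilon),\qquad\|\phi(\tau,y)-z_\pi(x(0))\|\le c_0\rho e^{-\lambda\tau}.\tag{13}$$

In particular, the solution cannot blow up while $x\in\mathcal C$.

Let $c_1=1/(4L_hLc_0)$, and suppose that $T_\epsilon\le\tau^*<\infty$. Then $h(x(\tau^*))=0$ and $\|\tilde z(\tau^*)\|\le2c_0\epsilon$, so

$$a(y(\tau^*))\ge\eta-2L_hLc_0\epsilon\ge\eta/2 .$$

Thus $h>0$ just after $\tau^*$, which contradicts the definition of $\tau^*$. Hence either $\tau^*<T_\epsilon$ or the solution is safe.

*Step 2: prediction error.* Let $\bar\tau=\min\{\tau^*,T_\epsilon\}$. On $[0,\bar\tau]$, define $\Delta_x(\tau)=\|x(\tau)-x(0)\|$ and $\Delta_z(\tau)=\|z(\tau)-\phi(\tau,y)\|$. By (13),

$$\Delta_x(\tau)\le\min\{\operatorname{diam}\mathcal C,\ c\epsilon(\rho+\tau)\}.$$

If $\rho\le\epsilon^{-2}$, then $T_\epsilon\le c\ln(1/\epsilon)$, and we use the second bound on $\Delta_x$. If $\rho>\epsilon^{-2}$, then $T_\epsilon\le c\sqrt\rho\le c\epsilon\rho$, and we use the first. Since $\theta<1$, both cases give

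$$\epsilon T_\epsilon+\int_0^{\bar\tau}\Delta_x(s)\,ds\le c\,\epsilon^\theta(1+\rho).\tag{14}$$

Grönwall's inequality and (13) give, respectively,

$$\Delta_z(\tau)\le\int_0^\tau Le^{L(\tau-s)}\Delta_x(s)\,ds\le c\epsilon(1+\rho)e^{L\tau},\qquad\Delta_z(\tau)\le2c_0\rho e^{-\lambda\tau}+c_0\epsilon+L_z\Delta_x(\tau).$$

Let $\tau_1=\ln(1/\epsilon)/(L+\lambda)$, so that $\epsilon e^{L\tau_1}=e^{-\lambda\tau_1}=\epsilon^\theta$. Use the first bound on $\Delta_z$ for $\tau\le\tau_1$ and the second for $\tau>\tau_1$. With (14), we obtain $\int_0^{\bar\tau}\Delta_z\,ds\le c\epsilon^\theta(1+\rho)$. Consequently, for all $\tau\le\bar\tau$,

$$\|x(\tau)-x(0)-\epsilon\xi_1(\tau,y)\|\le\epsilon L\int_0^{\bar\tau}(\Delta_x+\Delta_z)\,ds\le c_2\epsilon^{1+\theta}(1+\rho)=:E.\tag{15}$$

*Step 3: conclusion.* The signed distance is $1$-Lipschitz. If the solution is unsafe, Step 1 gives $\tau^*<T_\epsilon$. Since $\operatorname{sd}(x(\tau^*))=0$, (15) yields $H_\epsilon(y)\le E$. If the solution is safe, then $\operatorname{sd}(x(\tau))\ge0$ on $[0,T_\epsilon]$, and (15) yields $H_\epsilon(y)\ge-E$. These are the contrapositives of the two claims. ∎
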